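\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Om}{\overline{\Omega}}

\begin{document}

\title{Convergence of the penalized Schr\"odinger bridge problem\\ via uniform convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schr\"odinger bridge problem (SBP) asks for the cheapest drift that steers a diffusion from one given distribution to another. Flow-based solvers replace its terminal constraint by a Kullback--Leibler penalty. A theorem of Jing, Li and Zhang states that both problems have unique minimizers when feasible, that the penalized functionals $\Gamma$-converge to the constrained one, and that their minimizers converge weakly along subsequences. We give a short proof, with no additional hypothesis. Existence, uniqueness and convergence of the minimizers all follow from one inequality: the kinetic action is uniformly convex in total variation on Fokker--Planck solutions with a common initial datum and bounded action. The proof extracts no subsequences and uses neither path measures nor Schr\"odinger potentials. It also shows that the whole family of minimizers converges in total variation.
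\end{abstract}

{\small
\noindent\textbf{\textit{Keywords:}} Schr\"odinger bridge; uniform convexity; $\Gamma$-convergence\\
\textbf{\textit{Mathematics Subject Classification:}} 49Q22; 49J45; 35Q84\par}

\section{Introduction}

Steering a random system from one probability distribution to another at least cost is a basic task in stochastic control and generative modeling. With Brownian noise and quadratic cost, it is the Schr\"odinger bridge problem (SBP) \cite{Leonard}. For a density $\rho$ and a momentum $m=u\rho$ on a bounded domain $\Omega$, with no flux across the boundary, the problem reads
\begin{equation}\label{eq:SBP}
\begin{array}{ll}
\min\limits_{\rho,m} & A(\rho,m)=\displaystyle\int_0^T\!\!\int_\Omega \frac{|m|^2}{2\rho}\,dx\,dt,\\[8pt]
\text{s.t.} & \partial_t\rho+\nabla\cdot m=\sigma^2\Delta\rho,\qquad \rho(\cdot,0)=\rho_0,\qquad \rho(\cdot,T)=\rho_1.
\end{array}
\end{equation}
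To solve it with continuous normalizing flows, Jing, Li and Zhang \cite{JLZ} drop the last constraint and add $\alpha\KL[\rho(\cdot,T)\|\rho_1]$ to the cost. Their main theorem \cite[Theorem 5.1]{JLZ} justifies this relaxation. Each problem has a unique minimizer if it is feasible, the functionals $\Gamma$-converge as $\alpha\to\infty$, and the minimizers converge weakly along subsequences.

Their argument follows the direct method. It combines time regularity of feasible curves, lower semicontinuity as in \cite{JL}, a sequential description of $\Gamma$-limits, and two weak compactness arguments. Uniqueness is attributed to strict convexity of the Benamou--Brenier functional. That functional, however, is affine between any two pairs $(\rho,u\rho)$ and $(\rho',u\rho')$ with the same drift. A further argument is thus needed to exclude two distinct solutions of this form, with $u$ only square integrable against them.

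Related results have been obtained by constructing the optimal drift. Garg, Zhang and Zhou \cite{GZZ} solve the penalized problem on $\R^d$ through a modified Schr\"odinger system. Ma, Tan and Xu \cite{MTX} obtain rates for a class of penalties, using stability of Schr\"odinger potentials and a fixed point theorem. Garatti et al.\ \cite{GNRT} prove uniqueness for \eqref{eq:SBP} on $\R^d$ from estimates on the potentials, under Hessian bounds on the log-densities of the marginals. Boutayeb and Missaoui \cite{BM} prove existence, uniqueness and $\Gamma$-convergence for a Sinkhorn penalty on the torus, using compactness and a solution of the coupled optimality system. On path space, uniqueness is immediate from strict convexity of relative entropy; see, for example, \cite{BDH}. To transfer it to \eqref{eq:SBP}, one must first represent each weak solution of finite action by a reflected diffusion and control its entropy.

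In this work we prove the theorem of \cite{JLZ} from the inequality
\begin{equation}\label{eq:key}
\|z-z'\|^4\le C\Big(A(z)+A(z')-2A\Big(\frac{z+z'}2\Big)\Big).
\end{equation}
Here $z=(\rho,m)$ and $z'=(\rho',m')$ are any two Fokker--Planck solutions that start from $\rho_0$ and have bounded action, and $\|\cdot\|$ is the total variation norm. This simplifies the proof in three ways.
\begin{itemize}
\item Existence, uniqueness and convergence become one argument. By \eqref{eq:key}, almost minimizers are close to each other, as in the projection theorem for Hilbert spaces.
\item Nothing has to be known about the optimal drift, and no regularity of the marginals is needed.
\item The inequality comes from inserting two test functions into the constraint. The only input from PDE theory is classical solvability, with the maximum principle, for a linear equation with smooth coefficients.
\end{itemize}

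Several ingredients are borrowed. Csisz\'ar \cite{Csiszar} constructed entropy projections by showing that minimizing sequences are Cauchy in total variation. Testing a Fokker--Planck equation with a backward solution for a smoothed drift, and with its square, is a uniqueness technique used by Bogachev, Da Prato and R\"ockner \cite[Section 4]{BDR}. Total variation bounds in terms of the $L^2$ distance between drifts appear in \cite{BRS}. Our contribution is to choose the smoothed drift from the dual formula for the action at the midpoint of $z$ and $z'$. This turns the uniqueness technique into \eqref{eq:key}, so that Csisz\'ar's argument applies directly to $(\rho,m)$.

Section \ref{sec:pre} collects the standard tools. Section \ref{sec:conv} formulates the problems and proves \eqref{eq:key} and the theorem. Section \ref{sec:dis} discusses the scope of the argument. No result of \cite{JLZ} or \cite{JL} is used.

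\section{Preliminaries}\label{sec:pre}

Throughout, $\Omega\subset\R^d$ is a bounded domain with smooth boundary, $T,\sigma>0$, and $Q=\Om\times[0,T]$. The marginals $\rho_0,\rho_1\in\mathcal P(\Om)$ are arbitrary probability measures. We recall that $\mu\mapsto\KL[\mu\|\rho_1]$ is nonnegative, convex and weakly lower semicontinuous on $\mathcal P(\Om)$, and vanishes exactly at $\rho_1$ \cite[Lemmas 1.4.1 and 1.4.3]{DE}.

\subsection{\texorpdfstring{$\Gamma$}{Gamma}-convergence}

We work directly with the topological definition, which is the one adopted in \cite{JLZ}.

\begin{definition}\label{def:gamma}
Functionals $f_n$ on a topological space $\Gamma$-converge to $f$ if, at every point $z$,
\[
\sup_N\liminf_{n\to\infty}\inf_N f_n=\sup_N\limsup_{n\to\infty}\inf_N f_n=f(z),
\]
the suprema being taken over the neighbourhoods $N$ of $z$.
\end{definition}

\subsection{Benamou--Brenier functional}

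Let $\rho\ge0$ be a finite measure and $m$ a finite $\R^d$-valued measure, both on $\Om$ or both on $Q$. Set
\begin{equation}\label{eq:dual}
\mathscr B_2(\rho,m):=\sup_b L_b(\rho,m),\qquad L_b(\rho,m):=\int b\cdot dm-\frac12\int|b|^2\,d\rho,
\end{equation}
where $b$ runs over smooth $\R^d$-valued fields. The usual definition maximizes $\int a\,d\rho+\int b\cdot dm$ over continuous pairs with $a+|b|^2/2\le0$. It gives the same value, because $a=-|b|^2/2$ is the best choice and smooth fields are uniformly dense.

\begin{proposition}\label{prop:BB}
$\mathscr B_2(\rho,m)$ is finite if and only if $m=u\rho$ with $u\in L^2(\rho;\R^d)$. In that case, for every smooth $b$,
\begin{equation}\label{eq:gap}
\mathscr B_2(\rho,m)=\tfrac12\|u\|_{L^2(\rho)}^2,\qquad
\mathscr B_2(\rho,m)-L_b(\rho,m)=\tfrac12\|u-b\|_{L^2(\rho)}^2 .
\end{equation}
\end{proposition}

This is standard \cite[Chapter 5]{Santambrogio}. Its short proof is included in Appendix \ref{app:proof}.

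\subsection{Backward Kolmogorov equation}

Our test functions come from the following classical result.

\begin{proposition}\label{prop:back}
Let $b\in C^\infty(Q;\R^d)$. Let $g\in C^\infty(Q)$ satisfy $|g|\le1$ and vanish for $t$ near $T$. Then there is $\varphi\in C^\infty(Q)$ with $|\varphi|\le T$ and
\begin{equation}\label{eq:back}
\partial_t\varphi+\sigma^2\Delta\varphi+b\cdot\nabla\varphi=-g,\qquad
\partial_n\varphi|_{\partial\Omega}=0,\qquad \varphi(\cdot,T)=0.
\end{equation}
\end{proposition}

After reversing time, existence is \cite[Chapter IV, Theorem 5.3]{LSU}. The compatibility conditions of all orders hold because the data vanish near $t=T$. The bound follows by comparison with $\pm(T-t)$. We use no other estimate from parabolic theory.

\section{Convergence of the penalized problem to SBP}\label{sec:conv}

\subsection{Formulation of the problems}

We use the setting of \cite[Section 5.1]{JLZ}, with measures placed on $\Om$. Appendix \ref{app:open} explains why the result also holds for measures on the open set $\Omega$.

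Let $X$ be the set of measures $\rho=\rho_t(dx)\,dt$ on $Q$ with $\rho_t\in\mathcal P(\Om)$. Each has mass $T$. Let $Y$ be the set of finite $\R^d$-valued measures of the form $m=m_t(dx)\,dt$. We give $X\times Y$ the weak topology defined by continuous functions on $Q$. For $z=(\rho,m)$ we also use the total variation norm $\|z\|=\|\rho\|+\|m\|$. The set $X\times Y$ is complete in this norm. Indeed, membership means that $\rho\ge0$ has time marginal $dt$ and that $|m|$ has an absolutely continuous time marginal, and these conditions pass to norm limits.

For $\varphi$ in $\mathcal T:=\{\varphi\in C^2(Q):\partial_n\varphi|_{\partial\Omega}=0\}$, put
\[
\Lambda_\varphi(z):=\int\varphi(\cdot,0)\,d\rho_0+\int_Q(\partial_t\varphi+\sigma^2\Delta\varphi)\,d\rho+\int_Q\nabla\varphi\cdot dm .
\]
The weak solutions starting from $\rho_0$, and those which also end at $\rho_1$, form the sets
\begin{align*}
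\cH&:=\{z\in X\times Y:\ \Lambda_\varphi(z)=0\text{ for all }\varphi\in\mathcal T\text{ with }\varphi(\cdot,T)=0\},\\
E&:=\{z\in X\times Y:\ \Lambda_\varphi(z)=\textstyle\int\varphi(\cdot,T)\,d\rho_1\text{ for all }\varphi\in\mathcal T\}\subset\cH.
\end{align*}
Each $\Lambda_\varphi$ is affine and weakly continuous, so $\cH$ is convex and complete in norm. Define
\[
\rho_T:=\lim_{\delta\downarrow0}\frac1\delta\int_{T-\delta}^T\rho_t\,dt,\qquad G(z):=\KL[\rho_T\|\rho_1],
\]
where the limit is weak. We show below that it always exists on $\cH$. The action is
\begin{equation}\label{eq:A}
A(z):=\int_0^T\mathscr B_2(\rho_t,m_t)\,dt=\sup_{b\in C^\infty(Q;\R^d)}L_b(z).
\end{equation}
The two expressions agree by Proposition \ref{prop:BB}: both equal $\frac12\int_Q|u|^2d\rho$ if $m=u\rho$, and both are infinite if $m\not\ll\rho$. The functionals to be minimized over $\cH$ are
\begin{equation}\label{eq:F}
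F_\alpha:=A+\alpha G\quad(0<\alpha<\infty),\qquad F_\infty:=A+\chi_E^\infty,
\end{equation}
where $\chi_E^\infty$ is $0$ on $E$ and $+\infty$ elsewhere. A point is \emph{feasible} if the functional is finite there.

\begin{proposition}\label{prop:trace}
The limit $\rho_T$ exists for every $z\in\cH$, the functional $G$ is convex, and $E=\{G=0\}$. Each $F_\alpha$, $0<\alpha\le\infty$, is weakly lower semicontinuous on $\cH$, and $F_\alpha\uparrow F_\infty$ as $\alpha\uparrow\infty$.
\end{proposition}

\begin{proof}
The time-independent members of $\mathcal T$ form an algebra $\mathcal N$ containing the constants. It separates the points of $\Om$: it contains $C_c^\infty(\Omega)$, and any smooth function on $\partial\Omega$ has a smooth extension that is constant along normals near $\partial\Omega$. By the Stone--Weierstrass theorem, $\mathcal N$ is dense in $C(\Om)$.

For $\phi\in\mathcal N$ and $0<\delta<T$, test the constraint with $\eta_\delta(t)\phi(x)$, where $\eta_\delta(t)=\min\{1,(T-t)/\delta\}$. This is allowed because $\eta_\delta$ is a $W^{1,1}(0,T)$ limit of smooth functions vanishing at $T$. We obtain
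\begin{equation}\label{eq:trace}
\frac1\delta\int_{T-\delta}^T\!\int\phi\,d\rho_t\,dt
=\int\phi\,d\rho_0+\sigma^2\!\int_Q\eta_\delta\Delta\phi\,d\rho+\int_Q\eta_\delta\nabla\phi\cdot dm
\ \xrightarrow[\delta\downarrow0]{}\ \Lambda_\phi(z).
\end{equation}
The averages are probability measures and $\mathcal N$ is dense. Hence $\rho_T\in\mathcal P(\Om)$ exists, with $\int\phi\,d\rho_T=\Lambda_\phi(z)$ for $\phi\in\mathcal N$. By density again, $z\mapsto\rho_T$ is affine and weakly continuous. Thus $G$ is convex and lower semicontinuous.

For $\varphi\in\mathcal T$, testing with $\varphi-\varphi(\cdot,T)$ gives $\Lambda_\varphi(z)=\int\varphi(\cdot,T)\,d\rho_T$. So $E=\{\rho_T=\rho_1\}=\{G=0\}$, and $F_\alpha\uparrow F_\infty$. Finally, $A$ is lower semicontinuous by \eqref{eq:A}. Hence so are $F_\alpha$ and $F_\infty=\sup_{\alpha<\infty} F_\alpha$.
\end{proof}

\subsection{Uniform convexity on feasible points}

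We now prove the main inequality.

\begin{proposition}\label{prop:key}
For each $R>0$ there is $C=C(R,T,\sigma)$ such that \eqref{eq:key} holds for all $z,z'\in\cH$ with $A(z),A(z')\le R$.
\end{proposition}

\begin{proof}
Write $z=(\rho,u\rho)$ and $z'=(\rho',u'\rho')$. Below, $C$ denotes constants depending only on $R,T,\sigma$. For a smooth field $b$, set
\[
\varepsilon_b:=\Big(\|u-b\|_{L^2(\rho)}^2+\|u'-b\|_{L^2(\rho')}^2\Big)^{1/2}.
\]
Since $L_b$ is linear, \eqref{eq:gap} gives $\frac12\varepsilon_b^2=A(z)+A(z')-2L_b(\frac{z+z'}2)$. Therefore, by \eqref{eq:A},
\begin{equation}\label{eq:defect}
\inf_b\tfrac12\varepsilon_b^2=A(z)+A(z')-2A\Big(\frac{z+z'}2\Big).
\end{equation}
The field $b=0$ has $\varepsilon_b^2\le4R$. So it suffices to prove $\|z-z'\|\le C\sqrt{\varepsilon_b}$ for every $b$ with $\varepsilon_b^2\le4R$. Fix such a $b$ and write $\varepsilon=\varepsilon_b$.

We first compare the densities. Take $g$ and $\varphi$ as in Proposition \ref{prop:back}, and put $a=\|\nabla\varphi\|_{L^2(\rho)}$. Both $\varphi$ and $\varphi^2/2$ lie in $\mathcal T$ and vanish at $t=T$. Inserting them into the constraint for $z$ and using \eqref{eq:back}, we get
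\begin{align}
\int_Q g\,d\rho-\int\varphi(\cdot,0)\,d\rho_0&=\int_Q\nabla\varphi\cdot(u-b)\,d\rho,\label{eq:one}\\
\sigma^2a^2+\frac12\int\varphi(\cdot,0)^2\,d\rho_0&=\int_Q\varphi g\,d\rho-\int_Q\varphi\,\nabla\varphi\cdot(u-b)\,d\rho.\label{eq:two}
\end{align}
As $|\varphi|\le T$, identity \eqref{eq:two} gives $\sigma^2a^2\le T^2+Ta\varepsilon$, whence $a\le C$. So \eqref{eq:one} is at most $C\varepsilon$ in absolute value. The same holds for $z'$, with the same number $\int\varphi(\cdot,0)\,d\rho_0$. Subtracting gives $|\int_Q g\,d(\rho-\rho')|\le C\varepsilon$. Neither measure charges $\{t=T\}$, so the supremum over $g$ yields
\[
\|\rho-\rho'\|\le C\varepsilon .
\]

For the momenta, write $m-m'=(u-b)\rho-(u'-b)\rho'+b(\rho-\rho')$. We have $\|b\|_{L^2(\rho)}\le\sqrt{2R}+\varepsilon\le C$, and likewise for $\rho'$. The Cauchy--Schwarz inequality and $|\rho-\rho'|\le\rho+\rho'$ give
\[
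\|m-m'\|\le2\sqrt T\,\varepsilon+\|b\|_{L^2(\rho+\rho')}\,\|\rho-\rho'\|^{1/2}\le C(\varepsilon+\sqrt\varepsilon).
\]
Since $\varepsilon\le2\sqrt R$, the last two displays imply $\|z-z'\|\le C\sqrt\varepsilon$.
\end{proof}

The diffusion enters through the term $\sigma^2a^2$ in \eqref{eq:two}, and any proof of uniqueness has to use it. For $\sigma=0$, take $\rho_0$ uniform on $\{(\pm1,0)\}$ and $\rho_1$ uniform on $\{(0,\pm1)\}$ in a large disc. The two matchings of these points, run at constant speed along straight lines, are distinct minimizers of $F_\infty$.

\subsection{Convergence of the functionals and their minimizers}

The following statement contains \cite[Theorem 5.1]{JLZ}. Part (iii) is stronger than the weak subsequential convergence asserted there.

\begin{theorem}\label{thm:main}
Let $F_\alpha$ be given by \eqref{eq:F}, and put $c_\alpha=\inf_\cH F_\alpha$ for $0<\alpha\le\infty$.
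\begin{enumerate}
\item[(i)] If $0<\alpha\le\infty$ and $F_\alpha$ has a feasible point, then it has exactly one minimizer $z_\alpha\in\cH$.
\item[(ii)] For every sequence $\alpha_n\to\infty$, the functionals $F_{\alpha_n}$ $\Gamma$-converge to $F_\infty$ in the weak topology of $\cH$.
\item[(iii)] If $F_\infty$ has a feasible point, then so does every $F_\alpha$, and $c_\alpha\to c_\infty$ and $\|z_\alpha-z_\infty\|\to0$ as $\alpha\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:trace}, each $F_\alpha$, $0<\alpha\le\infty$, is the sum of $A$ and a nonnegative convex functional. Since $F_\alpha(\frac{z+z'}2)\ge c_\alpha$, Proposition \ref{prop:key} gives
\begin{equation}\label{eq:close}
\|z-z'\|^4\le C\big(F_\alpha(z)+F_\alpha(z')-2c_\alpha\big)\qquad\text{whenever }F_\alpha(z),F_\alpha(z')\le R,
\end{equation}
with $C=C(R,T,\sigma)$ independent of $\alpha$.

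(i) By \eqref{eq:close}, a minimizing sequence is Cauchy in norm. Its limit lies in $\cH$ and is a minimizer by lower semicontinuity. By \eqref{eq:close} again, any two minimizers coincide.

(ii) This is the usual argument for increasing families \cite[Proposition 5.4]{DalMaso}. Since $\inf_NF_\alpha$ is nondecreasing in $\alpha$, both expressions in Definition \ref{def:gamma} equal
\[
\sup_N\sup_{\alpha<\infty}\inf_NF_\alpha=\sup_{\alpha<\infty}\sup_N\inf_NF_\alpha=\sup_{\alpha<\infty}F_\alpha(z)=F_\infty(z).
\]
The middle equality is the lower semicontinuity of $F_\alpha$.

(iii) As $\alpha\uparrow\infty$, the numbers $c_\alpha$ increase to a limit $c\le c_\infty<\infty$. For $\alpha\le\beta<\infty$ we have $F_\alpha(z_\beta)\le c_\beta\le c$. Hence \eqref{eq:close}, with $R=c+1$, gives
\[
\|z_\alpha-z_\beta\|^4\le C(c_\beta-c_\alpha).
\]
So $z_\beta$ converges in norm to some $z\in\cH$ as $\beta\to\infty$. Lower semicontinuity gives $F_\alpha(z)\le c$ for every finite $\alpha$, and therefore $F_\infty(z)\le c\le c_\infty$. It follows that $c=c_\infty$ and $z=z_\infty$.
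\end{proof}

\section{Conclusion and discussion}\label{sec:dis}

By \eqref{eq:defect}, the convexity defect of the action measures how well one smooth field can approximate two drifts. Diffusion forces two solutions to be close when their drifts are close to the same smooth field. These two facts give \eqref{eq:key}, and completeness then yields existence, uniqueness and convergence of the minimizers.

The proof applies unchanged to any nonnegative, convex, weakly lower semicontinuous penalty on $\rho_T$ that vanishes exactly at $\rho_1$. It also gives $\|z_\alpha-z_\infty\|^4\le C(c_\infty-c_\alpha)$, so any rate for the optimal values implies one for the minimizers. We do not claim such a rate here. Like the theorem of \cite{JLZ}, the result concerns exact minimizers over $\cH$ and does not address the approximation or training error of a neural network.

\appendix

\section{Deferred proof}\label{app:proof}

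\begin{proof}[Proof of Proposition \ref{prop:BB}]
Suppose that $B=\mathscr B_2(\rho,m)$ is finite. Since $L_{sb}(\rho,m)\le B$ for all $s\in\R$, we have $|\int b\cdot dm|\le\sqrt{2B}\,\|b\|_{L^2(\rho)}$ for every smooth $b$. The Riesz representation theorem in $L^2(\rho;\R^d)$ then gives $m=u\rho$ with $u$ in that space. Conversely, for such an $m$,
\[
L_b(\rho,m)=\tfrac12\|u\|_{L^2(\rho)}^2-\tfrac12\|u-b\|_{L^2(\rho)}^2 .
\]
Smooth fields are dense in $L^2(\rho;\R^d)$, so \eqref{eq:gap} follows.
\end{proof}

\section{Measures on the open domain}\label{app:open}

The notation of \cite{JLZ} can also be read with all measures carried by the open set $\Omega$, with test functions in $C_b^2(\Omega\times[0,T])$, and with the weak topology defined by $C_b(\Omega\times[0,T])$. The admissible set is then a convex, norm-closed subset $\cH^\circ$ of $\cH$. Its topology lies between our weak topology and the norm topology.

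The functionals on $\cH^\circ$ are the restrictions of ours. Indeed, if $\rho_T(\partial\Omega)=0$, the time averages also converge weakly in $\mathcal P(\Omega)$, by the portmanteau theorem. If $\rho_T(\partial\Omega)>0$, they have no limit in $\mathcal P(\Omega)$, and \cite{JLZ} sets $G=\infty$. This is also our value, because then $\rho_T\not\ll\rho_1$. Moreover, \eqref{eq:trace} holds on $\cH^\circ$ for the larger class of test functions, so the terminal constraint is still equivalent to $\rho_T=\rho_1$.

Lower semicontinuity persists in a finer topology, and $\cH^\circ$ is convex and complete in norm. The proof of Theorem \ref{thm:main} therefore applies word for word to $\cH^\circ$.

\end{document}
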